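# A LIMITED-MEMORY REDUCED-HESSIAN METHOD THAT COMPETES WITH THE BEST LOW-RANK PRECONDITIONER ON SMOOTH STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limited-memory reduced-Hessian method represents curvature by a multiple of the identity plus a matrix of low rank. We ask whether such a method can do as well as if the best matrix of this form were known in advance. Let $f$ be strongly convex with a Lipschitz gradient and condition number $\Lambda$. Let $\kappa_r$ be its condition number after the best fixed preconditioner that differs from a multiple of the identity by rank at most $r$. We give a method that retains $3r$ basis vectors and attains relative accuracy $\epsilon$ in $\mathcal O(\sqrt{\kappa_r}\,(\log(1/\epsilon)+r\log 4\Lambda))$ evaluations of $f$ and its gradient. The method is not given $\kappa_r$, $\Lambda$, or the preconditioner, and no continuity of the Hessian is required. For large $\Lambda$ and small $\epsilon$, the bound is optimal up to a constant among methods that work in the span of the gradients, even with unlimited memory. We also prove that limited-memory reduced-Hessian BFGS methods with a Wolfe line search converge linearly on these functions, at a rate independent of the dimension and the memory. All results assume exact arithmetic.

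**Key words.** unconstrained optimization, reduced-Hessian methods, limited-memory methods, preconditioning, complexity

**AMS subject classifications.** 65K05, 90C25, 90C53, 90C60

## 1. Introduction

Gill and Leonard [7], building on Fenelon [5] and Siegel [17], write a quasi-Newton matrix as a small *reduced Hessian* on a subspace and a scalar $\sigma$ on the orthogonal complement. They *reinitialize* $\sigma$ as the iterations proceed, so as to lessen the effects of ill-conditioning and of a poor initial estimate. In the limited-memory version [8], a direction is discarded whenever the dimension of the subspace exceeds a limit $m$.

A matrix of this form can remove any ill-conditioning that is confined to a few directions. For a quadratic, the conjugate-gradient method obtains this benefit automatically. Suppose that all but $r$ eigenvalues of the Hessian lie in an interval whose endpoints have ratio $\kappa$, and that the full condition number is $\Lambda$. Then

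$$\mathcal O\big(\sqrt\kappa\,(\log(1/\epsilon)+r\log 4\Lambda)\big) \tag{1.1}$$

iterations reduce the error by a factor $\epsilon$ (see Axelsson and Lindskog [1]). The proof uses polynomials in the Hessian and does not apply to other functions.

For nonquadratic functions, the standard theory shows no benefit from limited memory. The linear rate of Liu and Nocedal [13] for L-BFGS deteriorates as the memory grows; see [18] for recent dimension-independent estimates for a safeguarded variant. Jin, Jiang, and Mokhtari [10] obtain a rate for BFGS that is eventually independent of $\Lambda$, but they use a full matrix and a Lipschitz Hessian. Liu et al. [14] and Doikov, Stich, and Jaggi [3] remove the effect of the largest eigenvalues when the Hessian is constant or Lipschitz. Gladin, Alkousa, and Gasnikov [9] allow a known block of $r$ nonsmooth variables, at a cost of a factor $r$ in the number of gradients. Kunstner et al. [11] and Gao et al. [6] compete with the best preconditioner in a convex family, such as the diagonal matrices, and their bounds are proportional to the best condition number rather than its square root.

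In this paper we prove (1.1) for all smooth strongly convex functions, using a reduced Hessian of order $3r$ (Theorem 5.1). Here $\kappa$ is the condition number of $f$ relative to the best fixed matrix of the form "scalar plus rank $r$." The curvature along the exceptional directions may be very large, very small, or some of each. The coefficient of $\log(1/\epsilon)$ is within an absolute constant of that of Nesterov's method with the best preconditioner supplied in advance. The other term is the cost of finding a preconditioner, and it cannot be reduced in general (Theorem 5.2).

The main new device is the discard rule. Before a direction is dropped, *all* eigenvalues of the reduced Hessian are moved toward $\sigma$, and $\sigma$ is moved toward the majority of them. The loss is spread over $m+1$ directions, and at most $r$ of these can matter. The other ingredients are an accelerated cycle that either makes progress or exposes a direction of incorrect curvature, and a computable test that detects an underestimate of $\kappa$.

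Several ideas are borrowed. The updates are space dilations in the sense of Shor [16]. Their analysis by a determinant that penalizes both large and small eigenvalues is due to Dunagan and Harvey [4] for linear systems, and was used by Vladu [19] in interior methods. Shrinking every eigenvalue in order to free one position is the idea of Liberty's matrix sketch [12]. The inner iteration is Nesterov's [15].

Section 2 reviews the reduced-Hessian representation and proves global linear convergence of the limited-memory BFGS methods based on it, a result that we have not found in the literature. Section 3 treats the new update and discard procedures, and section 4 the accelerated cycle. The complete method and the two complexity bounds appear in section 5. Storage and arithmetic are counted in section 6.

Throughout, $\|\cdot\|$ is the two-norm, $\|s\|_H^2=s^THs$, and $A\preceq B$ means that $B-A$ is positive semidefinite. An *evaluation* computes $f$ and $\nabla f$ at one point. Arithmetic is exact.

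## 2. Background

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, and write $D(u,x)=f(u)-f(x)-\nabla f(x)^T(u-x)$. We assume that there are constants $0<\mu\le L$ such that

$$\tfrac\mu2\|u-x\|^2\le D(u,x)\le\tfrac L2\|u-x\|^2\quad\text{for all }u,x. \tag{2.1}$$

Let $\Lambda=L/\mu$, let $x^*$ be the minimizer, and let $f^*=f(x^*)$.

### 2.1. Relative condition numbers

Let $\mathcal A_r$ be the set of symmetric positive-definite $A$ such that $\operatorname{rank}(A-\sigma_*I)\le r$ for some $\sigma_*>0$. Define $\kappa_r$ as the infimum of the numbers $\kappa$ for which some $A\in\mathcal A_r$ satisfies

$$\tfrac1{2\kappa}\|u-x\|_A^2\le D(u,x)\le\tfrac12\|u-x\|_A^2\quad\text{for all }u,x. \tag{2.2}$$

If $f$ is twice differentiable, (2.2) says that $A/\kappa\preceq\nabla^2f(x)\preceq A$. Clearly $\Lambda\ge\kappa_0\ge\kappa_1\ge\cdots\ge1$.

For example, start with a function whose condition number is $\kappa$. If a quadratic penalty for $r$ linear equations is added, then $\kappa_r\le\kappa$ for every penalty parameter. The same is true if, instead, $r$ of the variables are rescaled by arbitrary nonzero factors.

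We use the following standard fact [15, Theorem 2.1.5]. If $f$ is convex, the upper bound in (2.2) holds, and $y=\nabla f(x+s)-\nabla f(x)$, then

$$\|y\|_{A^{-1}}^2\le y^Ts. \tag{2.3}$$

### 2.2. Limited-memory reduced-Hessian methods

The approximate Hessian has the form

$$H=ZMZ^T+\sigma(I-ZZ^T), \tag{2.4}$$

where $Z$ has orthonormal columns and the reduced Hessian $M$ is positive definite. To *expand* by a vector outside $\operatorname{range}(Z)$, append its normalized component orthogonal to $Z$, and replace $M$ by $\operatorname{diag}(M,\sigma)$. This leaves $H$ unchanged. Expansion by a vector in $\operatorname{range}(Z)$ does nothing.

Let $g_k=\nabla f(x_k)$. The BFGS methods start with $Z=g_0/\|g_0\|$ and $M=\sigma_0>0$. Iteration $k$ has three steps.

1. Set $s_k=-\alpha_kZM^{-1}Z^Tg_k$ and $x_{k+1}=x_k+s_k$. The step $\alpha_k>0$ satisfies the Wolfe conditions $f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k$ and $g_{k+1}^Ts_k\ge c_2g_k^Ts_k$, where $0<c_1<c_2<1$.
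2. Reinitialize $\sigma$ to a value $\sigma_{k+1}>0$ and expand by $g_{k+1}$. Apply the BFGS update to $M$ with the pair $(Z^Ts_k,Z^Ty_k)$, where $y_k=g_{k+1}-g_k$.
3. Replace $(Z,M)$ by $(ZQ,Q^TMQ)$, where $Q$ is any matrix with orthonormal columns such that $g_{k+1}\in\operatorname{range}(ZQ)$.

Reinitializing before or after the update gives the same matrix [7, section 4.1]. In the method of [8], step 3 drops the oldest search direction when the memory is full.

### 2.3. Convergence of the BFGS methods

The trace-determinant function of Byrd and Nocedal [2] cannot increase in step 3. This gives a rate that depends on neither $n$ nor the choice of $Q$.

**Theorem 2.1.** *Assume (2.1), and let $L_k$ be the largest of the numbers $\sigma_{j+1}$ and $\|y_j\|^2/y_j^Ts_j$, $0\le j<k$. With $c=2c_1(1-c_2)$, every method of section 2.2 satisfies*

$$f(x_k)-f^*\le\exp\Big(-c\mu k\,\frac{(\sigma_1\cdots\sigma_k)^{1/k}}{L_k^2}\Big)\,(f(x_0)-f^*). \tag{2.5}$$

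*If $\sigma_j\in[\mu,L]$ for all $j\ge1$, the exponential factor is at most $\exp(-ck/\Lambda^2)$. If $\sigma_j=\max_{i<j}\|y_i\|^2/y_i^Ts_i$, the factor may be replaced by $\exp(-ck/(e\Lambda))$.*

*Proof.* Fix $k$, let $\ell=L_k$, and define $\psi(M)=\operatorname{tr}(M/\ell-I)-\log\det(M/\ell)\ge0$. The first update removes $\sigma_0$ from $M$. After rescaling $\alpha_0$, we may therefore assume that $\sigma_0=\ell$, so that $\psi$ is initially zero.

At iteration $j<k$, the expansion increases $\psi$ by at most $\log(\ell/\sigma_{j+1})$. Put $b_j=\ell|g_j^Ts_j|/\|g_j\|^2$ and $t_j=\alpha_j/b_j$. Since $Hs_j=-\alpha_jg_j$, the update adds at most $1-t_j$ to $\operatorname{tr}(M/\ell)$. It multiplies $\det M$ by $y_j^Ts_j/s_j^THs_j\ge(1-c_2)/\alpha_j$. Hence it increases $\psi$ by at most

$$1-t_j+\log t_j+\log\frac{b_j}{1-c_2}\le\log\frac{b_j}{1-c_2}.$$

For a partitioned positive-definite matrix, Fischer's inequality $\det M\le\det M_{11}\det M_{22}$ gives $\psi(M)\ge\psi(M_{11})+\psi(M_{22})$. Thus step 3 does not increase $\psi$. Summing over $j$ and using the arithmetic-geometric mean inequality, we obtain

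$$\sum_{j<k}b_j\ge k(1-c_2)(\sigma_1\cdots\sigma_k)^{1/k}/\ell.$$

Now (2.5) follows from

$$f(x_j)-f(x_{j+1})\ge c_1b_j\|g_j\|^2/\ell\ge2c_1\mu b_j(f(x_j)-f^*)/\ell.$$

The second assertion holds because $L_k\le L$ by (2.3). For the third, choose $j\in\{1,\dots,k\}$ to maximize $j/\sigma_j$. Then $\sigma_i\ge(i/j)\sigma_j$ for $i\le j$, so $(\sigma_1\cdots\sigma_j)^{1/j}\ge\sigma_j/e$. Apply (2.5) at $j$, and use $L_j=\sigma_j$, $j/\sigma_j\ge k/L$, and $f(x_k)\le f(x_j)$. ∎

The reinitialization rules R1–R3 of [7] all give values in $[\mu,L]$. Theorem 2.1 does not, however, improve as the memory grows. The rest of the paper develops a method whose rate does.

## 3. Updating and discarding curvature

From now on, $Z$ is initially void and $H=\sigma_0I$. We assume that $\mu\le\sigma_0\le L$. Any quotient $\|y\|^2/y^Ts$ has this property. For another choice of $\sigma_0$, the interval $[\mu,L]$ can be enlarged, which changes $\Lambda$ but not $\kappa_r$.

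### 3.1. The updates

A *stiff update* with a vector $y\ne0$ and a *flat update* with a vector $s\ne0$ are defined, respectively, by

$$\bar H=H+\frac{yy^T}{y^TH^{-1}y}\qquad\text{and}\qquad\bar H^{-1}=H^{-1}+\frac{ss^T}{s^THs}. \tag{3.1}$$

These are the BFGS updates for the pairs $(H^{-1}y,2y)$ and $(s,\frac12Hs)$. After expansion by $y$ or $s$, they alter only $M$. The first doubles $\det M$, the second halves it, and both satisfy $\frac12H\preceq\bar H\preceq2H$.

Let $\gamma=1/40$. An update is called *admissible for* a positive-definite matrix $A$ if

$$\|y\|_{A^{-1}}^2\le\gamma\|y\|_{H^{-1}}^2\quad\text{(stiff)},\qquad\|s\|_A^2\le\gamma\|s\|_H^2\quad\text{(flat)}. \tag{3.2}$$

### 3.2. Discarding combined with reinitialization

Suppose that an update leaves $Z$ with $m+1$ columns, and let $h_1,\dots,h_{m+1}$ be the eigenvalues of $M$. If one of them equals $\sigma$, its eigenvector can be removed from $\operatorname{range}(Z)$ without changing $H$. We call this a discard of duration zero.

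Otherwise, let $\xi_i=\operatorname{sign}(h_i-\sigma)$, and let $\bar\xi$ be the mean of the $\xi_i$. Keep the eigenvectors fixed and define

$$h_i(t)=h_ie^{-\xi_it},\qquad\sigma(t)=\sigma e^{\bar\xi t}. \tag{3.3}$$

The distance $|\log(h_i(t)/\sigma(t))|$ decreases at the rate $1+\xi_i\bar\xi>0$. The *duration* of the discard is

$$\tau=\min_i\frac{|\log(h_i/\sigma)|}{1+\xi_i\bar\xi}.$$

The procedure ***discard*** installs the values (3.3) at $t=\tau$. It then removes one eigenvector whose eigenvalue equals the new $\sigma$. The new matrix lies between $e^{-\tau}H$ and $e^{\tau}H$.

For the analysis, we extend the eigenvalues of $M$, whatever its order, to a list $h_1,\dots,h_{2m+2}$ by adding copies of $\sigma$. There are always at least $m+1$ copies. The list is unaffected by an expansion or by the removal of an eigenvalue equal to $\sigma$. Sums without limits in this section run over the whole list.

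**Lemma 3.1.** *Suppose that $U$ updates are applied to $\sigma_0I$, each followed by a discard if $Z$ has $m+1$ columns.*

(a) *The durations of the discards sum to at most $U\log2/(m+1)$.*

(b) *If $\phi$ is differentiable and convex, then $\sum\phi(\log h_i)$ does not increase during a discard.*

*Proof.* The quantity $\nu=\sum|\log(h_i/\sigma)|$ is nonnegative and initially zero. An update moves all the ordered eigenvalues of $M$ in the same direction and changes their product by a factor of two. Hence it increases $\nu$ by at most $\log2$. A discard decreases $\nu$ by

$$\tau\sum_{i\le m+1}(1+\xi_i\bar\xi)=\tau(m+1)(1+\bar\xi^2)\ge\tau(m+1).$$

This proves (a).

During a discard there are exactly $m+1$ added copies of $\sigma$. The derivative of the sum in (b) is therefore

$$-\sum_{i\le m+1}\xi_i\big(\phi'(\log h_i(t))-\phi'(\log\sigma(t))\big).$$

This is nonpositive, because $\phi'$ is nondecreasing and $h_i(t)-\sigma(t)$ has sign $\xi_i$ for $t<\tau$. ∎

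### 3.3. The number of updates

The distance traveled from the initial matrix is measured by the computable number

$$\omega=\sum|\log(h_i/\sigma_0)|.$$

The next lemma is the central estimate. It shows that discards cannot undo a sequence of updates that are all admissible for one matrix in $\mathcal A_r$.

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that all $U$ updates are admissible for the same $A\in\mathcal A_r$, where $3r\le m$. Then $U\le17\omega$.*

*Proof.* Let $\operatorname{rank}(A-\sigma_*I)\le r$. The function $\phi(a)=\log(\sigma_*+e^a)-a/2$ is convex, and $|\phi'|\le\frac12$. Define $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1=\log\det(A+H)-\log\det(\sigma_*I+H),\qquad\Phi_2=\sum\phi(\log h_i).$$

Consider first an update. As $\sigma$ is fixed, $\Phi$ changes by the same amount as

$$\log\det(A+H)-\tfrac12\log\det H=\log\det(A^{-1}+H^{-1})-\tfrac12\log\det H^{-1}+\log\det A.$$

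For a stiff update, the left-hand side changes by

$$\log\Big(1+\frac{y^T(A+H)^{-1}y}{y^TH^{-1}y}\Big)-\tfrac12\log2\le\gamma-\tfrac12\log2.$$

For a flat update, the same calculation on the right-hand side gives the same bound.

Next consider any path $H(t)=H(0)e^{tX}$, where $X$ is symmetric and commutes with $H(0)$. Along this path,

$$\frac{d\Phi_1}{dt}=\operatorname{tr}(XE),\qquad E=H^{1/2}\big((A+H)^{-1}-(\sigma_*I+H)^{-1}\big)H^{1/2}.$$

The matrix $E$ has rank at most $r$. It is the difference of two symmetric matrices lying between $0$ and $I$, so $\|E\|\le1$. By von Neumann's trace inequality,

$$|d\Phi_1/dt|\le\text{the sum of the $r$ largest singular values of }X. \tag{3.4}$$

A discard is such a path with $\|X\|\le1$. By (3.4) and Lemma 3.1(b), it increases $\Phi$ by at most $r\tau$. If $\Phi^0$ is the initial value of $\Phi$, Lemma 3.1(a) gives

$$\Phi^0-\Phi\ge U\Big(\tfrac12\log2-\gamma-\frac{r\log2}{m+1}\Big)\ge U\Big(\frac{\log2}6-\frac1{40}\Big)\ge0.09\,U. \tag{3.5}$$

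Finally, join $\sigma_0I$ directly to the current $H$ by the path with $X=\log(H/\sigma_0)$ and $0\le t\le1$. The associated list is $\sigma_0(h_i/\sigma_0)^t$. Since the current list contains every eigenvalue of $M$ and at least $r$ copies of $\sigma$, the right-hand side of (3.4) is at most $\omega$. Also $|d\Phi_2/dt|\le\omega/2$. Thus $\Phi^0-\Phi\le3\omega/2$, and the result follows from (3.5). ∎

A bound in the other direction requires only (2.1).

**Lemma 3.3.** *In the setting of Lemma 3.1, suppose that every stiff update is admissible for $LI$ and every flat update is admissible for $\mu I$. Then*

$$\omega\le2(m+1)\log4\Lambda+U/40.$$

*Proof.* Let $\Psi=\sum\log(1+h_i/L)+\sum\log(1+\mu/h_i)$. Initially $\Psi\le2(m+1)\log4$. By Lemma 3.1(b), discards do not increase $\Psi$.

A stiff update does not increase the second sum. It increases the first by

$$\log\Big(1+\frac{y^T(LI+H)^{-1}y}{y^TH^{-1}y}\Big)\le\gamma.$$

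Likewise, a flat update does not increase the first sum, and it increases the second by at most $\mu\|s\|^2/\|s\|_H^2\le\gamma$. Hence $\Psi\le2(m+1)\log4+\gamma U$.

Since $\mu\le\sigma_0\le L$, every $h>0$ satisfies

$$|\log(h/\sigma_0)|\le\log\Lambda+\log(1+h/L)+\log(1+\mu/h).$$

Summing over the list completes the proof. ∎

## 4. Finding stiff and flat directions

We now show how to obtain admissible updates without knowing $A$. Let $K\ge1$ be an estimate of $\kappa_r$, and set

$$\rho=\frac1{200K},\qquad\beta=81,\qquad\theta=(\rho/\beta)^{1/2},\qquad T=\lceil6/\theta\rceil.$$

Given $x$ and $H$, define

$$F(u)=f(u)+\tfrac\rho2\|u-x\|_H^2,\qquad\Gamma(x,H)=f(x)-\min_uF(u).$$

### 4.1. A measure of progress

The number $\Gamma$ is used only in the analysis. It responds mildly to a change in $H$.

**Lemma 4.1.** *Let $c\ge1$.*

(a) *If $H\preceq c\bar H$, then $\Gamma(x,\bar H)\le c\,\Gamma(x,H)$.*

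(b) *We have $\Gamma(x,H)\le f(x)-f^*$. If $H\preceq c\mu I$, then $f(x)-f^*\le2c\,\Gamma(x,H)$.*

*Proof.* For every $s$, convexity gives

$$\Gamma(x,H)\ge f(x)-f(x+s/c)-\frac\rho{2c^2}\|s\|_H^2\ge\frac1c\Big(f(x)-f(x+s)-\frac\rho2\|s\|_{\bar H}^2\Big).$$

Maximizing over $s$ proves (a). The first part of (b) is immediate. For the second, apply (a) with $\bar H=\mu I$, and note that by (2.1),

$$\Gamma(x,\mu I)\ge f(x)-f^*-\tfrac{\rho\mu}2\|x-x^*\|^2\ge(1-\rho)(f(x)-f^*).\qquad∎$$

### 4.2. An accelerated cycle

A cycle applies Nesterov's method to $F$ in the norm of $H$. It is abandoned as soon as a gradient difference shows that $H$ is too small.

**Algorithm 4.1.** The procedure ***cycle***$(x,H,K)$.

> $u_0=z_0=x$;
> **for** $j=0,\dots,T-1$ **do**
> &emsp;$w_j=(u_j+\theta z_j)/(1+\theta)$; &ensp;$p_j=-H^{-1}\nabla F(w_j)$;
> &emsp;$u_{j+1}=w_j+p_j/\beta$; &ensp;$y=\nabla f(u_{j+1})-\nabla f(w_j)$;
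> &emsp;**if** $y^T(u_{j+1}-w_j)<\gamma\|y\|_{H^{-1}}^2$ **then return** (*stiff*, $y$);
> &emsp;$z_{j+1}=(1-\theta)z_j+\theta w_j+(\theta/\rho)p_j$;
> **end do**
> $s=u_T-x$;
> **if** $2\rho\|s\|_H^2>F(x)-F(u_T)$ **then return** (*flat*, $s$) **else return** (*step*, $s$).

A cycle uses at most $2T\le1530\sqrt K$ evaluations.

**Lemma 4.2.** *Assume (2.1), and let $A$ and $\kappa$ satisfy (2.2).*

(a) *If the result is stiff, the update with $y$ is admissible for $LI$ and for $A$.*

(b) *If the result is flat, the update with $s$ is admissible for $\mu I$. It is also admissible for $A$ if $K\ge\kappa$.*

(c) *If the result is step, then $\Gamma(x+s,H)\le\frac12\Gamma(x,H)$.*

*Proof.* Part (a) follows from (2.3), applied to $LI$ and to $A$.

Suppose from now on that the loop is completed. Let $\hat x$ minimize $F$, and write $\Gamma=\Gamma(x,H)$. Since $\nabla f(\hat x)=\rho H(x-\hat x)$, we have

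$$F(u)-F(\hat x)=D(u,\hat x)+\tfrac\rho2\|u-\hat x\|_H^2\quad\text{for all }u. \tag{4.1}$$

We first verify that Nesterov's estimate needs only the inequalities tested in the loop. Let $d=p_j/\beta$. The Cauchy–Schwarz inequality and $\gamma\|y\|_{H^{-1}}^2\le y^Td$ give $y^Td\le40\|d\|_H^2$. By convexity, $D(u_{j+1},w_j)\le y^Td$. As $80+\rho\le\beta$, it follows that

$$F(u_{j+1})\le F(w_j)-\frac1{2\beta}\|p_j\|_H^2. \tag{4.2}$$

Put $v=(1-\theta)z_j+\theta w_j$. The definition of $w_j$ implies that $\theta(v-\hat x)=\theta(w_j-\hat x)+(1-\theta)(w_j-u_j)$. Therefore

$$\begin{aligned}
\tfrac\rho2\|z_{j+1}-\hat x\|_H^2&=\tfrac\rho2\|v-\hat x\|_H^2-\theta\nabla F(w_j)^T(v-\hat x)+\tfrac1{2\beta}\|p_j\|_H^2\\
&\le(1-\theta)\Big[\tfrac\rho2\|z_j-\hat x\|_H^2+\nabla F(w_j)^T(u_j-w_j)\Big]\\
&\quad+\theta\Big[\tfrac\rho2\|w_j-\hat x\|_H^2+\nabla F(w_j)^T(\hat x-w_j)\Big]+F(w_j)-F(u_{j+1})\\
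&\le(1-\theta)\Big[\tfrac\rho2\|z_j-\hat x\|_H^2+F(u_j)\Big]+\theta F(\hat x)-F(u_{j+1}).
\end{aligned}$$

The first inequality uses (4.2) and convexity of the squared norm. The second uses the $\rho$-strong convexity of $F$ in the norm of $H$.

Thus $F(u_j)-F(\hat x)+\frac\rho2\|z_j-\hat x\|_H^2$ contracts by the factor $1-\theta$ at each step. Its initial value is at most $2\Gamma$ by (4.1). Hence

$$F(u_T)-F(\hat x)\le2e^{-6}\Gamma\le0.01\,\Gamma,\qquad0.99\,\Gamma\le F(x)-F(u_T)\le\Gamma. \tag{4.3}$$

To prove (b), let $C$ be either $\mu I$ or $A/\kappa$, so that $\frac12\|u-\hat x\|_C^2\le D(u,\hat x)$. Apply (4.1) at $u=x$ and at $u=u_T$. With (4.3) and the final test of the cycle, this gives

$$\|s\|_C^2\le\big(\|x-\hat x\|_C+\|u_T-\hat x\|_C\big)^2\le2(1.1)^2\,\Gamma\le5\rho\|s\|_H^2=\frac\gamma K\|s\|_H^2.$$

Both claims follow. The test also implies that $s\ne0$.

In case (c), we have $\frac\rho2\|s\|_H^2\le\Gamma/4$ and $\frac\rho2\|u_T-\hat x\|_H^2\le\Gamma/100$. The triangle inequality gives $\frac\rho2\|x-\hat x\|_H^2\le0.36\,\Gamma$. For every $u$,

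$$\begin{aligned}
f(u)+\tfrac\rho2\|u-u_T\|_H^2&\ge f(\hat x)+\nabla f(\hat x)^T(u-\hat x)+\tfrac\rho2\|u-u_T\|_H^2\\
&\ge f(\hat x)+\nabla f(\hat x)^T(u_T-\hat x)-\tfrac\rho2\|x-\hat x\|_H^2.
\end{aligned}$$

Consequently $\Gamma(u_T,H)\le D(u_T,\hat x)+\frac\rho2\|x-\hat x\|_H^2\le0.37\,\Gamma$. ∎

## 5. An accelerated reduced-Hessian method

It remains to choose $K$. By Lemmas 3.2 and 4.2, the inequality $U>17\omega$ proves that $K$ is too small. When this happens, the method increases $K$ and restarts.

**Algorithm 5.1.** Accelerated limited-memory reduced-Hessian method (ARH).

> Choose $x_0$, $\sigma_0>0$, and $m\ge1$; &ensp;$x_{\rm best}=x_0$;
> **for** $K=1,4,16,\dots$ **do**
> &emsp;$x=x_{\rm best}$; &ensp;$Z$ and $M$ void; &ensp;$\sigma=\sigma_0$; &ensp;$U=0$;
> &emsp;**while** $U\le17\omega$ **do**
> &emsp;&emsp;Call ***cycle***$(x,H,K)$, with $H$ given by (2.4);
> &emsp;&emsp;**if** the result is (*step*, $s$) **then**
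> &emsp;&emsp;&emsp;$x\leftarrow x+s$; &ensp;**if** $f(x)<f(x_{\rm best})$ **then** $x_{\rm best}=x$;
> &emsp;&emsp;**else**
> &emsp;&emsp;&emsp;Expand by the returned vector and apply the corresponding update (3.1);
> &emsp;&emsp;&emsp;**if** $Z$ has $m+1$ columns **then** ***discard***;
> &emsp;&emsp;&emsp;$U\leftarrow U+1$;
> &emsp;&emsp;**end if**
> &emsp;**end do**
> **end do**

### 5.1. The complexity bound

**Theorem 5.1.** *Let $f$ satisfy (2.1) with $\mu\le\sigma_0\le L$, and let $r=\lfloor m/3\rfloor$. For every $\epsilon\in(0,1)$, Algorithm ARH attains*

$$f(x_{\rm best})-f^*\le\epsilon\,(f(x_0)-f^*) \tag{5.1}$$

*after at most*

$$C\sqrt{\kappa_r}\,\big(\log(1/\epsilon)+m\log4\Lambda\big)$$

*evaluations, where $C$ is an absolute constant.*

*Proof.* Let $A\in\mathcal A_r$ and $\kappa$ satisfy (2.2). Call the work done with one value of $K$ a *stage*.

If $K\ge\kappa$, every update of the stage is admissible for $A$ by Lemma 4.2. Lemma 3.2 then shows that the stage never ends. Hence every stage has $K<4\kappa$, and the values of $\sqrt K$ sum to less than $4\sqrt\kappa$.

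Next we bound the number of updates in an arbitrary stage. Lemma 3.3 applies for every $K$. Whenever the test $U\le17\omega$ is passed, it gives $U\le34(m+1)\log4\Lambda+17U/40$, and so $U\le60(m+1)\log4\Lambda$. A stage therefore contains at most

$$\bar U=60(m+1)\log4\Lambda+1$$

updates.

Now suppose that $J$ steps and $U$ updates have been made in the current stage. In the semidefinite order, each update changes $H$ by a factor of at most $2$ in either direction, and each discard by at most $e^\tau$. By Lemma 3.1(a), the product of all these factors is at most $4^U$. In particular, $H\preceq4^U\Lambda\mu I$.

At the start of the stage, $\Gamma\le f(x_0)-f^*$. Lemmas 4.1(a) and 4.2(c) give $\Gamma(x,H)\le4^U2^{-J}(f(x_0)-f^*)$. By Lemma 4.1(b),

$$f(x)-f^*\le2\Lambda\,16^U2^{-J}\,(f(x_0)-f^*).$$

Thus (5.1) holds as soon as $J\ge4\bar U+\log_2(2\Lambda/\epsilon)$.

Every cycle produces a step or an update. Until (5.1) is attained, each stage therefore has at most $5\bar U+\log_2(4\Lambda/\epsilon)$ cycles. The total number of evaluations is at most

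$$6120\sqrt\kappa\,\big(5\bar U+\log_2(4\Lambda/\epsilon)\big).$$

The algorithm does not depend on $A$ or $\kappa$, so we may take the infimum over both. ∎

If $m\ge3n$, then $\kappa_r$ is the best condition number obtainable by any linear change of variables. Theorem 5.1 therefore also gives an accelerated rate in terms of this affine-invariant quantity.

### 5.2. A lower bound

A *gradient-subspace method* is one in which every evaluation point, and every point returned, lies in $x_0$ plus the span of the gradients already evaluated. This class contains the conjugate-gradient method, L-BFGS with scalar initial matrices, and the methods of [7, 8]. It also contains Algorithm ARH, because the columns of $Z$ lie in that span.

The next result is a sharpness statement for the classical estimate (1.1). We include a proof so that the range of parameters is explicit.

**Theorem 5.2.** *Let $r\ge1$, $\kappa\ge2$, $\Lambda\ge64r^4\kappa^3$, and $0<\epsilon\le1/(32r^2)$. There are a dimension $n$, a point $x_0$, and a quadratic $f$ satisfying (2.1) with $L/\mu=\Lambda$ and $\kappa_r\le\kappa$, on which every gradient-subspace method needs at least*

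$$k_*=\tfrac19\sqrt\kappa\,\big(\log(1/\epsilon)+r\log\Lambda\big)$$

*evaluations to attain (5.1).*

*Proof.* Choose an integer $q>k_*$, and let $n=r+q$. Let $P_i(\zeta)=T_i\big((\kappa+1-2\zeta)/(\kappa-1)\big)$, where $T_i$ is the Chebyshev polynomial of degree $i$. Let the Hessian $G$ be diagonal, with eigenvalues $a_j=j^2\kappa/\Lambda$, $1\le j\le r$, together with the $q$ zeros of $P_q$.

These zeros lie in $(1,\kappa)$, and every $a_j\le\frac12$. Thus (2.1) holds with $\mu=\kappa/\Lambda$ and $L=\kappa$. Replacing the last $q$ eigenvalues by $\kappa$ gives a matrix in $\mathcal A_r$ that satisfies (2.2).

Choose $x_0$ so that each $a_j$ accounts for the fraction $1/(2r)$ of $f(x_0)-f^*$, and each other eigenvalue for the fraction $1/(2q)$. After $k$ evaluations, any available point satisfies $x-x^*=P(G)(x_0-x^*)$ for a real polynomial $P$ with $\deg P\le k$ and $P(0)=1$. Suppose that (5.1) holds with $k<k_*$, and write $P=\sum_{i\le k}b_iP_i$. The Cauchy–Schwarz inequality and the discrete orthogonality of Chebyshev polynomials give, respectively,

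$$\sum_{j=1}^r|P(a_j)|\le r\sqrt{2\epsilon}\le\tfrac14,\qquad\sum_{i=0}^kb_i^2\le4\epsilon. \tag{5.2}$$

Let $\zeta$ be complex with $|\zeta|=1$. The zeros of $P_i$ are positive, so

$$|P_i(\zeta)|\le P_i(-1)=T_i\Big(1+\frac4{\kappa-1}\Big)\le e^{4i/\sqrt\kappa}.$$

Since $k+1\le\sqrt\kappa\,e^{k/\sqrt\kappa}$, (5.2) implies that

$$|P(\zeta)|\le2\kappa^{1/4}\epsilon^{1/2}e^{9k/(2\sqrt\kappa)}. \tag{5.3}$$

By the residue theorem,

$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{P(\zeta)\,d\zeta}{\zeta\prod_j(1-\zeta/a_j)}=1-\sum_{j=1}^r\ell_jP(a_j),\qquad\ell_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}.$$

Here $|\ell_j|=2(r!)^2/((r-j)!\,(r+j)!)\le2$. By (5.2), the right-hand side of the residue identity is at least $\frac12$.

On the contour, $|1-\zeta/a_j|\ge\Lambda/(2r^2\kappa)\ge4(\kappa\Lambda)^{1/2}$. By (5.3), the left-hand side has modulus at most $\frac12\epsilon^{1/2}\Lambda^{-r/2}e^{9k/(2\sqrt\kappa)}$. Comparing the two bounds gives $k\ge k_*$, a contradiction. ∎

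In this range of parameters, Algorithm ARH with $m=3r$ is optimal among gradient-subspace methods up to an absolute constant. Neither unlimited memory nor a restriction to quadratics improves the worst-case order.

## 6. Implementation details

Algorithm ARH stores $Z$, which has at most $m+1$ columns, the matrix $M$ with its spectral decomposition, and a fixed number of $n$-vectors. The total is $(m+\mathcal O(1))n+\mathcal O(m^2)$ locations. By (2.4), a product with $H$ or $H^{-1}$ costs $\mathcal O(mn)$ operations, and this is the overhead per evaluation within a cycle.

An update requires one Gram–Schmidt step and one spectral decomposition of order at most $m+1$. The same decomposition provides $\omega$ and the quantities in (3.3). To remove an eigenvector, a Householder reflection that maps it to the last coordinate vector is applied to $Z$ and $M$. The last column of $Z$ and the last row and column of $M$ are then deleted. The work that depends on $n$ is again $\mathcal O(mn)$.

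The constants were chosen to keep the proofs short, and they are too large for the bound to predict practical performance. No numerical results are reported.

## 7. Conclusions

On a smooth strongly convex function, a reduced Hessian of order $3r$ suffices to obtain, up to a constant factor, the accelerated rate of the best fixed scalar-plus-rank-$r$ preconditioner. The original condition number and the initial curvature estimate enter only through a logarithm, in a term independent of the accuracy. The resulting bound has the order of the conjugate-gradient bound for a quadratic with $r$ small outlying eigenvalues.

The result has three limitations. It requires one matrix to satisfy (2.2) everywhere. The lower bound uses small outlying eigenvalues, and we do not claim sharpness when all the outliers are large. Finally, Algorithm ARH does not impose the secant equation at each step. For the BFGS methods of section 2.2 we have proved only Theorem 2.1, and we do not know whether any of them has a rate governed by $\kappa_r$.
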